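# Online Matching with a Leaky Critic: Expert Policy Orchestration without Coverage Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert orchestration combines matching heuristics through a potential-based actor and a temporal-difference (TD) critic. We ask what the critic should remember when the policy changes. We show that it should forget at the rate at which the actor learns, and toward the largest possible value. With this leak, the exponential potential and a constant-step TD critic have regret of order $\sqrt{DT\ln K}$ over $T$ rounds with $K$ experts, up to horizon and logarithmic factors. Here $D$ is at most the number of state-action pairs. When one transition can be replayed at other pairs, $D$ is the independence number of the replay graph, and the number of states leaves the bound. The method uses no counts, importance weights or transition estimates. It needs no coverage or mixing assumption, and rewards may be adversarial. Lower bounds show that both the direction and the rate of the leak matter. For stochastic matching with known departure and relocation rates, $D$ is at most the number of compatibility edges plus one.

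## 1. Introduction

Matching systems such as organ exchanges are often run by simple rules, for example serving the longest queue or taking the best immediate payoff. Mignacco, Jonckheere and Stoltz (2025), hereafter MJS, learn a state-dependent mixture of such rules. They build on the Adv2 reduction (Jonckheere et al., 2025): a TD critic estimates the advantage of each expert, and a potential turns the cumulative estimates into weights.

Their regret bounds require a small bias at every state, for every expert, in every round. The rate they give for reaching such a bias is proportional to the smallest stationary probability of a state-action pair. This probability is tiny in a queueing model, and it shrinks further as the actor discards experts.

MJS describe two ways to handle the critic between policy updates. Their TD routine restarts from zero at each call, while their Table 2 initializes the table only once. This suggests a question: **how much should the critic forget between two policy updates, and toward which value?** With the right answer, the small-bias requirement is no longer needed.

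### Contributions

**Guarantees for a leaky critic.** After each round, we move every entry of the table slightly toward its largest possible value.

- Theorem 1 bounds the expected regret. In episodic problems of horizon $H$ with a symmetric replay graph, the bound is $9H^2\sqrt{DT\ln K}$. Directed graphs cost a logarithmic factor. For MDPs with side observations, the best bound we know requires stochastic rewards and depends on the largest acyclic subgraph, which can be arbitrarily larger than $D$ (Dann et al., 2020).
- Theorem 2 holds with high probability and allows undetected changes of the transition kernel. MJS propose such environments as future work.
- Theorem 3 shows that a lower anchor can cost exponential time, a slower leak can cost linear regret, and a faster leak costs regret proportional to its rate.

**Consequences for stochastic matching.** An observed arrival can be replayed at every queue vector. With known departure and relocation rates, the regret then depends on the compatibility graph only through its number of edges, whatever the buffer size (Corollary 2).

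**Organization of the paper.** Section 2 gives the setting and the algorithm. Section 3 states the guarantees and compares them with earlier work. Section 4 covers implementation, and Section 5 treats matching. The proofs of the results of Section 3 are in the appendices.

## 2. Orchestration with a learned critic: setting and objectives

The state and action spaces are finite, and $\Pi=\{\pi_1,\dots,\pi_K\}$ contains $K\ge2$ known experts. Weights $q$ define the policy $q\Pi(a|s)=\sum_kq(k|s)\pi_k(a|s)$. Let $\mathcal X$ be the set of pairs $x=(s,a)$ used by some expert. Ordinary tabular learning is the case of one expert per action.

Each round consists of one rollout of $H$ steps from a fixed initial distribution $\mu_0$. We treat two cases together.

- **Discounted case.** Here $\gamma<1$. Set $M=1/(1-\gamma)$, $m(s)=M$ and $\varepsilon=\gamma^H$.
- **Episodic case.** Here $\gamma=1$, and the rollout crosses layers $0,\dots,H$ of states. The last layer is terminal, with all values zero. Set $M=H$, $m(s)=H-h$ on layer $h$, and $\varepsilon=0$.

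In both cases, $m(s)=1+\gamma m(s')$ along every transition.

Before round $t$, the environment chooses reward distributions on $[0,1]$ with means $r_t$, and a kernel $P_t$. Both are unknown to the learner and may depend on the past. Except in Theorem 2, the kernel is fixed. Let $V_{t,q}$ be the value of $q\Pi$ from $\mu_0$ in the MDP $(r_t,P_t)$. The regret against $q$ is
$$R_T(q)=\sum_{t=1}^T\bigl(V_{t,q}-V_{t,q_t}\bigr).$$

**Replay.** Fix a directed graph on $\mathcal X$ that contains all self-loops. Playing $x$ yields a sample $(R,s')$ for every $x'$ with $x\to x'$. Given the history up to that play, $R\in[0,1]$ has mean $r_t(x')$ and $s'$ has law $P_t(\cdot|x')$. The sample for $x$ itself is the actual transition. Samples from the same step may be arbitrarily dependent.

Let $D$ be the largest size of a set of pairs with no edge between distinct members. Without replay, $D=|\mathcal X|$. Put
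$$D_T=\begin{cases}D&\text{if the graph is symmetric,}\\ 2D\ln(1+HT)&\text{otherwise.}\end{cases}$$

For a table $\widetilde Q_t$ on $\mathcal X$, write
$$\widetilde Q_t(s,k)=\sum_a\pi_k(a|s)\widetilde Q_t(s,a),\qquad \widetilde V_t(s)=\sum_kq_t(k|s)\widetilde Q_t(s,k),\qquad \widetilde A_t(s,k)=\widetilde Q_t(s,k)-\widetilde V_t(s).$$

> **Orchestration with a leaky critic**
>
> **Initialization:** $\widetilde Q_1(s,a)=m(s)$.
>
> For $t=1,\dots,T$:
> 1. The actor computes $q_t$ from $\widetilde Q_1,\dots,\widetilde Q_t$.
> 2. The learner runs $q_t\Pi$ for $H$ steps. For each sample $(R,s')$, it draws $a'\sim q_t\Pi(\cdot|s')$.
> 3. The critic applies the TD increments:
> $$\widetilde Q_t^+(x)=\widetilde Q_t(x)+\alpha\sum_{\text{samples for }x}\bigl(R+\gamma\widetilde Q_t(s',a')-\widetilde Q_t(x)\bigr).$$
> 4. The table leaks toward the *anchor* $m$, at a deterministic rate $\rho_t\ge0$:
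> $$\widetilde Q_{t+1}=e^{-\rho_t}\widetilde Q_t^++(1-e^{-\rho_t})\,m.$$

The step size $\alpha\in(0,1]$ must be such that no pair receives more than $1/\alpha$ samples in a round. The choice $\alpha=1/H$ always works. In the episodic case we assume that edges stay within layers. Then $\alpha=1$ is allowed, and step 3 coincides with step-by-step TD. In the discounted case, step 3 differs from the update of MJS because the table is frozen during a rollout.

Steps 3 and 4 are convex combinations, so $0\le\widetilde Q_t,\widetilde Q_t^+\le m$.

## 3. Learning Strategies and Regret Rates

### 3.1 Stable Potential-Based Strategies

**Assumption 1.** The weights are positive and $q_1$ is uniform. There are deterministic $\lambda_t,B_T\ge0$ such that, for all $s,k,t$,
$$\left|\ln\frac{q_{t+1}(k|s)}{q_t(k|s)}\right|\le\lambda_t,\qquad \sum_{t=1}^T\widetilde A_t(s,k)\le B_T .$$

Our main actor is the exponential potential,
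$$q_t(k|s)\propto\exp\Bigl(\eta_t\sum_{h\le t}\widetilde Q_h(s,k)\Bigr).\tag{1}$$
Using advantages in (1) would give the same weights. For changing environments, we use its fixed-share version (Herbster and Warmuth, 1998), with $q_0$ uniform and $\sigma=1/(T+1)$:
$$q_t(k|s)\propto\bigl((1-\sigma)q_{t-1}(k|s)+\sigma/K\bigr)\,e^{\eta\widetilde Q_t(s,k)}.\tag{2}$$

**Lemma 1.**

(i) If $\eta_t$ is constant or equal to $\eta_1/\sqrt t$, then (1) satisfies Assumption 1 with $\lambda_t=2M\eta_t$ and $B_T=\ln K/\eta_T$.

(ii) If $1/T\le\eta M\le1/3$, then (2) satisfies Assumption 1 with $\lambda_t=4M\eta$. Moreover, $\sum_{t\in J}\widetilde A_t(s,k)\le\ln(eK(T+1))/\eta$ on every interval $J\subseteq[T]$.

### 3.2 Orchestration Based on Leaky Estimates

**Theorem 1 (Control in expectation).** Suppose that Assumption 1 holds and that $\rho_t\ge H\lambda_t$. Then, for every fixed $q$,
$$\mathbb E R_T(q)\le MB_T+\frac{MD_T}{\alpha}\Bigl(2+3\sum_{t=1}^T\rho_t\Bigr)+2M\varepsilon T .$$

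**Corollary 1.** Use (1) with $\eta_t=\sqrt{\alpha\ln K/(12MHD_T\,t)}$ and $\rho_t=2MH\eta_t$. In the episodic case with $\alpha=1$,
$$\mathbb ER_T(q)\le9H^2\sqrt{D_TT\ln K}.$$
In the discounted case with $T\ge2$, $H=\lceil M\ln T\rceil$ and $\alpha=1/H$,
$$\mathbb ER_T(q)\le9H\sqrt{M^3D_TT\ln K}+2M.\tag{3}$$

The order $\sqrt{DT}$ cannot be improved, even with one state and $H=1$ (Mannor and Shamir, 2011; Alon et al., 2017).

The estimates need not be accurate in any single round. An entry sampled with probability $p$ stays in the table for about $1/p$ rounds, and the actor reads it in each of them. Staleness therefore acts as an importance weight. This weight is too large when $p$ is falling, and the leak removes the excess.

**Analysis in high probability.** The leak also erases what was learned under earlier dynamics.

**Theorem 2 (High-probability control under context shifts).** Let $C\in[T]$, $\delta\in(0,1)$ and $\ell=\ln(6K|\mathcal X|T^2/\delta)$. Use (2) with
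$$\eta=\tfrac12\sqrt{\frac{\alpha C\ell}{MHD_TT}},\qquad\rho_t=\rho=8MH\eta .$$
With probability at least $1-\delta$, every partition of $[T]$ into at most $C$ intervals $J$, on each of which the kernel is constant, satisfies
$$\sum_J\max_q\sum_{t\in J}\bigl(V_{t,q}-V_{t,q_t}\bigr)\le20\sqrt{M^3HD_TCT\ell/\alpha}+2M\varepsilon T .$$

Appendix A proves these results.

### 3.3 Choosing the Anchor and the Leak Rate

**Theorem 3 (Necessity).** Suppose that there is no replay.

(a) *Lower anchor.* In the discounted case with $M\ge2$, replace the initial value and the anchor by $c\in[0,M)$. There is a fixed MDP with at most $M/2+2$ states on which, for all $\alpha,H,(\rho_t),(\eta_t)$, actor (1) satisfies
$$\max_q\mathbb ER_T(q)\ge(M-c)T/8\qquad\text{for all }T\le K^{\lfloor M/2\rfloor}/2 .$$

For (b) and (c), take the episodic case with $H=\alpha=1$ and $K=2$. Use (1) with constant rates $\eta\le1$ and $\rho$.

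(b) *Slow leak.* If $0\le\rho\le\eta/4000$, some adaptive rewards give $\max_q\mathbb ER_T(q)\ge T/3-33\ln(10/\eta)/\eta$.

(c) *Fast leak.* If $0<\rho\le1/8$, some constant rewards give $\max_q\mathbb ER_T(q)\ge\rho(T-11/\eta)/8$.

The proof is in Appendix B. The argument for (a) also covers both zero-initialized tabular schemes of MJS. For $\eta$ of order $T^{-1/2}$ and $\rho\le1/8$, parts (b) and (c) show that regret of order $\sqrt T$ requires $\rho$ of order $\eta$.

**Related Work and Comparison.**

*Actor-critic methods.* Hu et al. (2022) and Li and Lan (2023) avoid explicit exploration under ergodicity or state-coverage assumptions. Shani et al. (2020), Luo et al. (2021) and Tiapkin et al. (2025) avoid such assumptions through transition estimates and bonuses. We know of no earlier $\sqrt T$ guarantee, in every MDP, for a constant-step TD critic that keeps no counts.

*Adversarial tabular MDPs.* Without replay, the optimal episodic rate $\widetilde O(H\sqrt{|\mathcal X|T})$ is known (Li and Tsuchiya, 2026; Zhang, 2026). Levy et al. (2026) obtain $\widetilde O(H^{3/2}\sqrt{|\mathcal X|T})$ with a model-free method that has no critic. Li and Tsuchiya also report an earlier $\widetilde O(H^{5/2}\sqrt{|\mathcal X|T})$ bound based on delaying observed losses, which may be related to our use of staleness. We do not improve the optimal tabular rate. Our improvements in rate come from replacing $|\mathcal X|$ by $D$.

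*Side observations and shared entries.* Dann et al. (2020) have a better horizon dependence than ours, for stochastic rewards. However, on a totally ordered replay graph their acyclic-subgraph parameter is $|\mathcal X|$, while $D=1$.

If each layer has $d$ known classes of pairs with identical rewards and transitions, Corollary 1 gives $9H^{5/2}\sqrt{dT\ln K}$. This extends to adversarial rewards the rate that Dong et al. (2019) obtain for stochastic ones. Such a model is a linear MDP with indicator features, for which the general bound of Levy et al. is $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt T)$. For $H=1$, see also Schneider and Zimmert (2023).

*Borrowed ideas.* Favoring actions that have not been tried recently goes back to Sutton (1990). Waiting times replace importance weights in Neu and Bartók (2013). Our regret decomposition is that of Shani et al. (2020), and our concentration argument adapts Neu (2015). Lemma 2 below is a variant of graph lemmas of Mannor and Shamir (2011) and Alon et al. (2017). The new step is the summation by parts in (6) and (7), which matches the leak to the movement of the actor.

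## 4. Implementation scheme: Lazy Updates

With actor (1), the leak does not require a pass over the table. Store $F_t=m-\widetilde Q_t$, its running sum, and the scalars $E_t=\exp(-\sum_{h<t}\rho_h)$ and $\Sigma_t=\sum_{h\le t}E_h$. If $x$ receives no sample in rounds $u,\dots,t-1$, then
$$F_t(x)=F_u(x)\frac{E_t}{E_u},\qquad\sum_{h=u+1}^tF_h(x)=F_u(x)\frac{\Sigma_t-\Sigma_u}{E_u}.$$
An entry can thus be refreshed in constant time when it is read, and unsampled entries need no storage. With one action per expert and no replay, a transition costs $O(K)$ operations. With replay, the cost grows with the number of entries updated.

## 5. Application to the stochastic matching model

The model of MJS has $I$ queues of capacity $L$ and a compatibility graph with edge set $\mathcal E$. A state consists of a queue vector and an event. A pair $x$ determines the post-decision queue vector $z(x)\in\{0,\dots,L\}^I$.

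Let $\lambda_i,\mu_i,\nu_i$ now denote the arrival, departure and relocation rates of class $i$, and let $\Lambda=\sum_i(\lambda_i+L\mu_i+L\nu_i)$. From $z$, the next event is an arrival, a departure or a relocation at $i$ with respective probabilities $\lambda_i/\Lambda$, $\mu_iz_i/\Lambda$ and $\nu_iz_i/\Lambda$. Otherwise nothing happens.

We assume that departure and relocation costs are known, and that only matches earn a payoff. Arrival rates are unknown. The payoff of an edge may change adversarially between rounds, and it is seen only when that match is made. A known affine map rescales rewards to $[0,1]$.

**Corollary 2.** For any set of experts, bound (3) holds with:

(i) $D_T\le|\mathcal E|+1$, if the rates $\mu_i,\nu_i$ are known;

(ii) $D_T\le2(|\mathcal E|+1)(L+1)^{I_0-1}\ln(1+HT)$, if these rates are unknown but vanish outside a known set of $I_0\ge1$ impatient classes.

*Proof.* Label each pair by the edge it matches, or by "no match". Playing $x$ reveals a reward sample for every $x'$ with the same label. It remains to produce an event with the correct law at $z'=z(x')$.

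(i) If the observed event is an arrival, keep it. The alternative has probability $\Lambda_0/\Lambda$ at every state, where $\Lambda_0=L\sum_j(\mu_j+\nu_j)$. In that case, draw a departure at $i$ with probability $\mu_iz_i'/\Lambda_0$, a relocation at $i$ with probability $\nu_iz'_i/\Lambda_0$, and no event otherwise. The resulting event has the correct law. The replay graph is thus a disjoint union of at most $|\mathcal E|+1$ cliques.

(ii) Put $x\to x'$ when the labels agree and $z_i'\le z_i$ for every impatient class, where $z=z(x)$. Keep arrivals and null events. Keep a departure or relocation at $i$ with probability $z_i'/z_i$, and otherwise replace it by no event. This gives the correct law. Two pairs are adjacent whenever they share a label and their first $I_0-1$ impatient coordinates, which bounds $D$. ∎

In case (i), $D\le6$ for the diamond graph of MJS. For their organ exchange graph, $D\le28$, although its table is indexed by $(L+1)^{16}$ queue vectors. This saving concerns interactions with the system: replaying an event over the whole table remains computationally expensive.

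## 6. Conclusion and Future Research

A TD critic that leaks toward the largest value, at the pace of the actor, provides enough exploration for regret of the optimal order in $D$ and $T$, up to logarithms. Several questions remain open:

- Our horizon dependence is not optimal.
- The polynomial potential can set weights to zero, so Assumption 1 excludes it.
- The analysis uses restarts and, in the discounted case, a table frozen during each rollout. Updating within a recurrent trajectory generally creates a bias of order $\alpha$ (Huo et al., 2022).

## Appendix A. Proofs of Theorems 1 and 2

### Preparation

**Proof of Lemma 1.** Fix a state and omit it from the notation.

(i) Let $S_t=\sum_{h\le t}\widetilde Q_h$. The vector $q_t$ maximizes $\langle p,S_t\rangle-\mathrm{KL}(p\,\|\,\mathrm{unif})/\eta_t$ over distributions $p$. Call the maximum $\Phi_t$, with $\Phi_0=0$. Since $\eta_t$ is nonincreasing, $\Phi_t\le\Phi_{t-1}+\langle q_t,\widetilde Q_t\rangle$. Also $\Phi_T\ge S_T(k)-\ln K/\eta_T$. Together these give $B_T$.

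The coordinates of $\eta_{t+1}S_{t+1}-\eta_tS_t$ lie in an interval of length $M\eta_{t+1}+Mt(\eta_t-\eta_{t+1})\le2M\eta_t$. This gives $\lambda_t$.

(ii) Let $u=\eta M$ and $p_t=(1-\sigma)q_{t-1}+\sigma/K$. Then $e^{-u}\le q_t/p_t\le e^u$ and $1-\sigma\ge e^{-1/T}\ge e^{-u}$. Hence $p_{t+1}\ge(1-2u)p_t+\sigma/K$, and induction gives $p_t\ge\sigma/(2uK)$. It follows that
$$e^{-2u}\le q_{t+1}/q_t\le e^u(1+2ue^u)\le e^{4u}.$$
Next, $\eta\widetilde A_t(k)=\ln(q_t(k)/p_t(k))-\mathrm{KL}(q_t\|p_t)$. Summing over $J$, and using $p_{t+1}\ge e^{-1/T}q_t$ and $p_t\ge\sigma/K$, gives at most $1+\ln(K/\sigma)$. ∎

**Lemma 2.** Let $n\ge0$ on $\mathcal X$ have total mass at most $H$, and let $o(x)=\sum_{x'\to x}n(x')$. Then
$$\sum_x\frac{n(x)}{o(x)+1/T}\le D_T .$$

*Proof.* Discard the vertices with $n(x)=0$. Suppose first that the graph is symmetric, and give each $x$ an independent exponential clock of rate $n(x)$. The vertices that ring first in their own neighborhood form an independent set. Taking expectations gives $\sum_xn(x)/o(x)\le D$.

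In general, let $U=\{x:o(x)\le u\}$. Let $\bar o(x)$ be the mass of the neighborhood of $x$ in the symmetrized graph induced on $U$. Then $\sum_Un\bar o\le2\sum_Un\,o\le2u\,n(U)$. By Cauchy–Schwarz and the symmetric case,
$$n(U)^2\le\Bigl(\sum_U n/\bar o\Bigr)\Bigl(\sum_Un\bar o\Bigr)\le2Du\,n(U).$$
Thus $n(\{o\le u\})\le2D\min(u,H)$, and
$$\sum_x\frac{n(x)}{o(x)+1/T}=\int_0^\infty\frac{n(\{o\le u\})}{(u+1/T)^2}\,du\le2D\ln(1+HT).\qquad∎$$

**Occupancies.** Let $\mathbb E_t$ denote expectation given everything fixed before rollout $t$, including $q_t,r_t,P_t$. Writing $\mathbb P_t^q$ for the law of a rollout under $q\Pi$ and $P_t$, define
$$d^q_t(x)=\sum_{\tau<H}\gamma^\tau\mathbb P^q_t(x_\tau=x),\qquad n_t(x)=\sum_{\tau<H}\mathbb P_t^{q_t}(x_\tau=x),\qquad o_t(x)=\sum_{x'\to x}n_t(x').$$
The measure $d_t^q$ has mass at most $M$, and we write $d^q_t(s)$ for its state marginal. Put $d_t=d_t^{q_t}$ and $w_t=d_t/(o_t+1/T)$. Since $d_t\le n_t$, Lemma 2 gives $\sum_xw_t(x)\le D_T$.

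The probability of a path $(x_0,\dots,x_\tau)$ with $\tau<H$ contains at most $H$ policy factors. Therefore, whenever $P_{t+1}=P_t$,
$$o_{t+1}\ge e^{-H\lambda_t}o_t,\qquad w_{t+1}\ge e^{-2H\lambda_t}w_t.\tag{4}$$

**Regret decomposition.** Let $b_t=\widetilde Q_t-r_t-\gamma P_t\widetilde V_t$, so that $|b_t|\le M$. Telescoping $\gamma^\tau\widetilde V_t(s_\tau)$ along a rollout of $q\Pi$ gives
$$V_{t,q}-\langle\mu_0,\widetilde V_t\rangle=\sum_{s,k}d_t^q(s)q(k|s)\widetilde A_t(s,k)-\langle d_t^q,b_t\rangle+\zeta,\qquad|\zeta|\le M\varepsilon .$$
Here $\zeta$ is $\gamma^H$ times the expected difference between the true and estimated values at $s_H$. For $q=q_t$, the advantage term vanishes. Subtracting the two identities,
$$V_{t,q}-V_{t,q_t}\le\sum_{s,k}d_t^q(s)q(k|s)\widetilde A_t(s,k)-\langle d_t^q,b_t\rangle+\langle d_t,b_t\rangle+2M\varepsilon.\tag{5}$$

**Critic dynamics.** Let $F_t=m-\widetilde Q_t$ and $G_t=m-\widetilde Q_t^+$. Both lie in $[0,M]$, with $F_1=0$ and $F_{t+1}=e^{-\rho_t}G_t$.

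For a pair $x$, let $Z_t(x)\in[0,1]$ be $\alpha$ times its number of samples in round $t$. Let $U_t(x)\in[0,MZ_t(x)]$ be $\alpha$ times the sum of $1-R+\gamma F_t(s',a')$ over these samples. Each summand has conditional mean $y_t(x):=F_t(x)+b_t(x)\ge0$. Hence
$$G_t-F_t=U_t-Z_tF_t,\qquad\mathbb E_tZ_t=\alpha o_t,\qquad\mathbb E_tU_t=\alpha o_ty_t,\qquad \mathbb E_t[G_t-F_t]=\alpha o_tb_t .$$

**The residual under the learner's policy.** Put $\xi_t=\langle w_t,G_t-F_t\rangle/\alpha$. Since $d_t=w_t(o_t+1/T)$, we have $\langle d_t,b_t\rangle\le\mathbb E_t\xi_t+MD_T/T$.

On an interval $J=[i,j]$ with constant kernel, summation by parts and (4) give
$$\begin{aligned}\alpha\sum_{t\in J}\xi_t&=\langle w_j,G_j\rangle-\langle w_i,F_i\rangle+\sum_{t=i}^{j-1}\langle w_t-e^{-\rho_t}w_{t+1},G_t\rangle\\&\le MD_T\Bigl(1+\sum_{t\in J}(\rho_t+2H\lambda_t)\Bigr).\end{aligned}\tag{6}$$

### A.1 Proof of Theorem 1 and Corollary 1 (analysis in expectation)

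The kernel is fixed, so $d^q=d_t^q$ is deterministic and does not depend on $t$. Sum (5) over $t$. The first term contributes at most $MB_T$.

For the second term, fix $x$ with $d^q(x)>0$ and omit it from the notation. Since $q_1$ is uniform and the graph has self-loops, $o_1>0$. By (4), each $1/o_t$ is a bounded random variable. The condition $\rho_t\ge H\lambda_t$ gives
$$\frac{F_{t+1}}{o_{t+1}}=\frac{e^{-\rho_t}G_t}{o_{t+1}}\le\frac{G_t}{o_t}.$$
Consequently,
$$\alpha\,\mathbb E\sum_{t=1}^Tb_t=\mathbb E\sum_{t=1}^T\frac{G_t-F_t}{o_t}\ge\mathbb E\Bigl[\frac{G_T}{o_T}-\frac{F_1}{o_1}\Bigr]\ge0.\tag{7}$$
The second term therefore contributes at most zero in expectation.

By (6), the third term contributes at most $MD_T+(MD_T/\alpha)(1+3\sum_t\rho_t)$ in expectation. Since $\alpha\le1$, Theorem 1 follows.

For Corollary 1, put $\Delta=\sqrt{M^3HD_TT\ln K/\alpha}$. Lemma 1 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give
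$$\mathbb ER_T(q)\le2\sqrt{12}\,\Delta+2MD_T/\alpha+2M\varepsilon T.$$
The regret never exceeds $MT$, so the middle term can be replaced by
$$\min(MT,\,2MD_T/\alpha)\le M\sqrt{2D_TT/\alpha}\le2\Delta.$$
The total is at most $9\Delta+2M\varepsilon T$. In the discounted case, $\varepsilon\le e^{-H/M}\le1/T$. ∎

### A.2 Proof of Theorem 2 (analysis in high probability)

Put $\Delta=\sqrt{M^3HD_TCT\ell/\alpha}$. The claim is trivial if $20\Delta\ge MT$, so assume $T>400MHD_TC\ell/\alpha$. Then
$$\frac1{MT}\le\eta\le\frac{\alpha}{40MHD_T},\qquad\rho\le\frac15,\qquad \frac{2CMD_T}{\alpha}\le\frac\Delta{10}.$$
In particular, Lemma 1(ii) applies, with $H\lambda_t=\rho/2$.

**Concentration.** Fix $x$. Set $p_t=\alpha o_t$, $\beta=\rho/3$, $g_t=1/(p_t+\beta)$ and $\theta_t=\beta g_t\in(0,1]$. For $z\in[0,1]$ and $\theta\ge0$,
$$e^{\theta z}\le1+z(e^\theta-1),\qquad e^{-\theta z}\le1-z(\theta-\theta^2/2).$$
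Since $p_t=\beta(1-\theta_t)/\theta_t$, we also have $p_t(e^{\theta_t}-1)\le\beta$ and $p_t(\theta_t-\theta_t^2/2)\ge\beta(1-3\theta_t/2)$. Taking $z=U_t/M$ and $z=Z_tF_t/M$ yields
$$\mathbb E_te^{\beta g_tU_t/M}\le e^{\beta y_t/M},\qquad \mathbb E_te^{-\beta g_tZ_tF_t/M}\le e^{-\beta(1-\rho g_t/2)F_t/M}.$$

Next, $|G_t-F_t|\le MZ_t$ implies $|\xi_t|\le MD_T/\alpha$ and $\mathbb E_t|\xi_t|\le M\langle w_t,o_t\rangle\le M^2$. Thus $|\eta\xi_t/M|\le1$, and the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb E_te^{-\eta\xi_t/M}\le\exp\bigl(-\eta\,\mathbb E_t\xi_t/M+\eta^2MD_T/\alpha\bigr).$$

Apply Markov's inequality to the resulting supermartingales, and take a union bound over at most $3|\mathcal X|T^2$ events. With probability at least $1-\delta$, for all $x$ and all intervals $J$,
$$\sum_Jg_tU_t\le\sum_Jy_t+\frac{M\ell}\beta,\qquad\sum_Jg_tZ_tF_t\ge\sum_J\Bigl(1-\frac{\rho g_t}2\Bigr)F_t-\frac{M\ell}\beta,\tag{8}$$
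$$\sum_J(\mathbb E_t\xi_t-\xi_t)\le\frac{M\ell}\eta+\frac{\eta M^2D_T|J|}\alpha.\tag{9}$$
We work on this event from now on.

**Optimism on an interval.** Let the kernel be constant on $J=[i,j]$. By (8),
$$\sum_Jb_t\ge\sum_Jg_t\bigl(G_t-(1+\rho/2)F_t\bigr)-\frac{6M\ell}\rho .$$
For $i\le t<j$, (4) gives $g_{t+1}\le e^{\rho/2}g_t$, so $(1+\rho/2)g_{t+1}F_{t+1}\le g_tG_t$. The sum on the right is therefore at least $-(1+\rho/2)g_iF_i\ge-4M/\rho$. Hence $\sum_Jb_t(x)\ge-10M\ell/\rho$ for every $x$.

**Conclusion.** Sum (5) over $J$, on which $d_t^q$ is constant. For every $q$, the first term contributes at most $M\ell/\eta$, by Lemma 1(ii). The second contributes at most $10M^2\ell/\rho\le2M\ell/\eta$. The third is bounded by (6) and (9). Altogether,
$$\max_q\sum_{t\in J}(V_{t,q}-V_{t,q_t})\le\frac{4M\ell}\eta+\frac{17\eta M^2HD_T|J|}\alpha+\frac{2MD_T}\alpha+2M\varepsilon|J| .$$
Summing over at most $C$ intervals gives at most $(8+8.5+0.1)\Delta+2M\varepsilon T$. ∎

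## Appendix B. Proof of Theorem 3

In all three examples, expert $k$ always plays action $k$.

**(a)** Let $n=\lfloor M/2\rfloor$. The states are $0,\dots,n$ and a sink, and rollouts start at $0$. From a state $i<n$, action 1 leads to $i+1$, and every other action leads to the sink. State $n$ and the sink are absorbing. The reward is $1$ at state $n$ and $(1-\gamma)c$ elsewhere.

Until state $n$ is reached, every TD error is zero. The table then stays equal to $c$, and the weights stay uniform. The same holds with step-by-step updates, with resets to $c$, and with any actor that treats tied experts equally.

A uniform rollout reaches state $n$ with probability at most $K^{-n}$. For $T\le K^n/2$, the weights are therefore uniform in all $T$ rounds with probability at least $1/2$. Against expert 1, which is optimal, a uniform round costs
$$\gamma^n(M-c)(1-K^{-n})\ge(M-c)/4,$$
because $\gamma^n\ge1-n/M\ge1/2$. ∎

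**(b)** There is one decision state. Let $v_t=q_t(1)/q_t(2)$, with $v_0=1$, so that
$$v_t=v_{t-1}e^{-\eta(F_t(1)-F_t(2))}.$$
Call round $t$ *high* if $v_t\ge\eta/10$, and *low* otherwise. Action 2 always pays $1/2$. Action 1 pays $0$ in high rounds and $1$ in low rounds.

Call round $t$ *marked* if $F_t(1)\ge3/4$. Since $F_t(2)\le1/2$, we always have $v_t\le e^{\eta/2}v_{t-1}$. In a marked round, $v_t\le e^{-\eta/4}v_{t-1}$.

Let $N$ count the unmarked rounds $t\le T$ that are followed by a marked round. These are exactly the high unmarked rounds in which action 1 is played. A stretch of marked rounds can end in two ways.

- *Through the leak.* The stretch then has length at least $\lfloor\ln(4/3)/\rho\rfloor\ge1/(7\rho)$. This happens at most $7\rho T$ times, and never if $\rho=0$.
- *Through a play of action 1 in a low round.* Over the low rounds of one stretch, the probabilities $q_t(1)\le v_t$ sum to at most $(\eta/10)/(1-e^{-\eta/4})\le1/2$. The expected number of such endings is thus at most $\mathbb EN/2$.

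Hence $\mathbb EN\le1+7\rho T+\mathbb EN/2$, that is, $\mathbb EN\le2+14\rho T$.

Let $N_0$ and $N_1$ count the high unmarked and the high marked rounds. In a high round, $q_t(1)\ge\eta/11$, so $\mathbb EN_0\le11\,\mathbb EN/\eta$.

Now consider $(\ln(10v_t/\eta))_+$. It falls by at least $\eta/4$ in a high marked round, rises by at most $\eta/2$ in a high unmarked round, and is zero in a low round. Therefore $N_1\le2N_0+4\ln(10/\eta)/\eta$, and
$$\mathbb E[N_0+N_1]\le\frac{462\rho T}\eta+\frac{66+4\ln(10/\eta)}\eta\le0.116\,T+\frac{33\ln(10/\eta)}\eta .$$

The regret against expert 1 is at least $0.45$ in a low round and at least $-1/2$ in a high round. The total is at least $0.45T-N_0-N_1$, which proves the claim. ∎

**(c)** Let actions 1 and 2 pay $1/2$ and $0$, and let $N$ count the plays of action 2. The expected regret against expert 1 is $\mathbb EN/2$.

Here $o_t=q_t$, so
$$\mathbb E\sum_t\langle q_t,b_t\rangle=\mathbb E\sum_{t,k}\bigl(G_t(k)-F_t(k)\bigr)\le2(1+\rho T).$$
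Since $F_t+b_t=1-r_t\ge1/2$ and $\rho\le1/8$, this gives $\mathbb E\sum_t\langle q_t,F_t\rangle\ge T/4-2$.

On the other hand, each play of action 2 adds at most $\sum_{j\ge1}e^{-j\rho}\le1/\rho$ to $\sum_tF_t(2)$. By Lemma 1(i),
$$\sum_t\langle q_t,F_t\rangle\le\sum_tF_t(2)+\frac{\ln2}\eta\le\frac N\rho+\frac{\ln2}\eta .$$
Combining the two bounds, $\mathbb EN/2\ge\rho(T-8-4\ln2/\eta)/8\ge\rho(T-11/\eta)/8$. ∎
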